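# When Does Generalized Simultaneous Perturbation Gradient Search Converge? Sharp Thresholds in Dimension, Smoothness and Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized simultaneous perturbation-based gradient search (GSPGS) uses gradient estimators with bias $O(\delta^k)$ on objectives with a bounded $(k+1)$th derivative. We ask whether this bias, although it tends to zero, can keep a bounded run from converging to the stationary set. It can, and we determine exactly when. Take step sizes $n^{-\alpha}$ and perturbation sizes $n^{-\gamma}$ satisfying the usual conditions. With Bernoulli perturbations, or perturbations uniform on a cube, the algorithm converges on all such objectives in $\mathbb R^d$ if and only if $d\le k+1$ or $\alpha+2k\gamma>1$. In every other case we construct an objective on which, with positive probability, the iterates go round a loop forever and return to points of nonzero gradient. With Gaussian or spherical perturbations this never happens. The results cover classical SPSA and the Kiefer–Wolfowitz scheme, and extend to every real smoothness exponent from $2$ to $k+1$.

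## I. Introduction

Consider minimizing $F:\mathbb R^d\to\mathbb R$ from noisy measurements of its values. The Kiefer–Wolfowitz scheme [2] and simultaneous perturbation stochastic approximation (SPSA) [3] both run the recursion
$$\theta(n+1)=\theta(n)-a(n)\,\widehat{\mathcal D}F(\theta(n)),\tag{1}$$
where $\widehat{\mathcal D}F$ is a finite difference of width $\delta(n)\to0$. Pachal, Bhatnagar and Prashanth [1] give estimators of every order $k$ for this recursion. Their family contains generalized SPSA (GSPSA), its balanced form (B-GSPSA), and generalized smoothed functional (GSF) and random directions (GRDSA) estimators. For GSPSA and B-GSPSA, Theorem 3 of [1] asserts that bounded iterates converge to the stationary set, in every dimension and however slowly $\delta(n)$ decreases.

There are two standard routes to such a conclusion. Supermartingale arguments need the accumulated error to be finite [4], [5]. The ODE method needs only a vanishing bias, but it places the limit points in the chain recurrent set of the gradient flow. One then uses Sard's theorem, which needs about $d$ derivatives, to identify this set with the stationary set [6], [7]. With fewer derivatives a function can increase along an arc of critical points, as Whitney showed [8], and non-stationary points can be chain recurrent [9].

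These examples show that *some* vanishing perturbation can defeat gradient descent. They do not settle the question for (1), whose bias is not ours to choose. That bias is a fixed linear functional of $F$, read at a scale that keeps changing, and it competes with noise of unbounded variance.

The aim here is to settle that question. Suppose $F$ has $\beta$ bounded derivatives, where $2\le\beta\le k+1$, and let $a(n)\asymp n^{-\alpha}$ and $\delta(n)\propto n^{-\gamma}$. For GSPSA, B-GSPSA and GRDSA on a cube, we prove that convergence holds on the whole class exactly when
$$d\le\beta\qquad\text{or}\qquad\alpha+2(\beta-1)\gamma>1 .$$
GSF converges regardless.

The two thresholds have a geometric meaning. A Whitney arc for smoothness $\beta$ has dimension $\beta$, and so fits in $\mathbb R^d$ when $\beta<d$. At resolution $\delta$ its length is $\delta^{1-\beta}$. A bias of size $\delta^{\beta-1}$ can carry the iterate up the arc in time $\delta^{-2(\beta-1)}$, while the time available at that resolution is of order $na(n)$.

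The closest construction that we know is due to Ríos-Zertuche [11]; see also [10]. He closes a Whitney-type arc with a descending curve and modifies the objective near a prescribed subgradient sequence. We borrow this shape of loop. His objective is nonsmooth, his sequence is deterministic, and his step sizes are part of the construction. Here the objective is smooth, the gains are given, and the iterates are random. The new ingredient is a way to shape $F$ so that the estimator itself confines the iterate, propels it, and keeps it synchronized with $\delta(n)$. The sufficiency half of our result uses standard tools, and the contribution is the matching necessity.

Section II describes the estimators and Section III states the results. Section IV builds the objective. Proofs are collected in Section V, and Section VI concludes.

## II. Generalized Gradient Estimators and Their Mean Operator

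We consider estimators of the form
$$\widehat{\mathcal D}F(\theta(n))=\frac1{\delta(n)}\sum_{l=1}^{q}V_l(n)\big[F(\theta(n)+\delta(n)U_l(n))+\xi_l(n)\big],$$
where $(U_l(n),V_l(n))_{l\le q}$ is a fresh copy of a random tuple $(U_l,V_l)_{l\le q}$, and $\xi_l(n)$ is measurement noise. Define the vector measure $\mu(\cdot)=\mathbb E\sum_lV_l\mathbf 1\{U_l\in\cdot\}$. The mean of the estimator is
$$\mathcal D_\delta F(x)=\frac1\delta\int F(x+\delta y)\,\mu(dy).$$
The estimator has *order $k$* if $\int p\,d\mu=\nabla p(0)$ for all polynomials $p$ of degree at most $k$. We always assume $k\ge1$, so that $\mu(\mathbb R^d)=0$ and the values of the $V_l$ span $\mathbb R^d$.

The GSPGS estimators of [1] have $U_l=t_lU$ and $V_l=c_lV$, with $\mathbb E[VU^{\mathsf T}]=I$. The nodes $t_l$ are $0,1,\dots,k$ in the one-sided case, and $\pm1,\pm3,\dots,\pm(k-1)$ with $k$ even in the balanced case. The weights satisfy $\sum_lc_lp(t_l)=p'(0)$ whenever $\deg p\le k$. We distinguish three types of estimator.

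- **Discrete.** The tuple takes finitely many values, and $\mu(\{-y\})=-\mu(\{y\})$. This covers GSPSA, B-GSPSA, SPSA and the two-sided Kiefer–Wolfowitz scheme.
- **Cubical.** This is GSPGS with $U$ uniform on $[-1,1]^d$ and $V=3U$. Up to a rescaling of $\delta$, it is the GRDSA estimator implemented in [1].
- **Radial.** This is GSPGS with $U$ rotation invariant and $V=dU/\mathbb E\|U\|^2$. It covers GSF and GRDSA on the sphere.

In each case $\mu$ is odd, so its second moments vanish.

## III. Main Results

For real $\beta\ge2$, let $\mathcal H^\beta$ be the class of functions whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded, the last being Hölder with exponent $\beta-\lceil\beta\rceil+1$. Thus $\mathcal H^{k+1}$ asks for a Lipschitz $k$th derivative, that is, an essentially bounded $(k+1)$th derivative. Let $\mathcal F_n$ be the history up to and including $\theta(n)$. We assume the following.

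**(A1)** The tuple used at time $n$ is independent of $\mathcal F_n$ and has moments of all orders.

**(A2)** Given $\mathcal F_n$ and this tuple, the $\xi_l(n)$ have mean zero and uniformly bounded variance.

**(A3)** The gains are positive and satisfy $a(n),\delta(n)\to0$, $\sum a(n)=\infty$ and $\sum a(n)^2/\delta(n)^2<\infty$.

By *power gains* we mean gains satisfying (A3) with $n^\alpha a(n)\to a_0>0$ and $\delta(n)=\delta_0n^{-\gamma}$. For these, (A3) says that $\gamma>0$ and $\frac12+\gamma<\alpha\le1$. We say that the algorithm *converges* if, almost surely on $\{\sup_n\|\theta(n)\|<\infty\}$, we have $\nabla F(\theta(n))\to0$ and $F(\theta(n))$ has a limit.

**Theorem 1 (Convergence).** *Assume (A1)–(A3). Let $F\in\mathcal H^\beta$, let the estimator have order $k$, and put $r=\min(k,\beta-1)$. The algorithm converges under any one of the following conditions:*

1. *$\sum_na(n)\delta(n)^{2r}<\infty$;*
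2. *$d\le\beta$;*
3. *the estimator is radial and $\delta(n)$ is nonincreasing.*

*Proof.* See Section V-A.

**Theorem 2 (Cycling).** *Fix a discrete or cubical estimator of any order, an exponent $2\le\beta<d$, and power gains with*
$$\alpha+2(\beta-1)\gamma\le1.\tag{2}$$
*There are a compactly supported $F\in\mathcal H^\beta$ and a point $\bar\theta$ with $\nabla F(\bar\theta)\ne0$ for which the following holds.*

*Let the noise be i.i.d., centered, independent of the perturbations, and have moments of all orders. Zero noise is allowed. Let $\mathcal E$ be the event that $\bar\theta$ is a limit point of $\theta(n)$ and every number in $[0,1]$ is a limit point of $F(\theta(n))$. Then:*

1. *The iterates are bounded almost surely.*
2. *For every $\varepsilon>0$ and all large $n_0$, there is a nonempty open set of points $\theta$ with $\mathbb P(\mathcal E\mid\theta(n_0)=\theta)\ge1-\varepsilon$.*
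3. *If the noise is Gaussian with positive variance, then $\mathbb P(\mathcal E)>0$ from every initial point.*

*Proof.* See Section V-E.

The two theorems together give the following characterization.

**Corollary 3 (Sharp thresholds).** *Fix a discrete or cubical estimator of order $k$, an initial point, and i.i.d. centered Gaussian noise of positive variance.*

1. *Let $2\le\beta\le k+1$ and fix power gains. The algorithm converges on every $F\in\mathcal H^\beta$ if and only if $d\le\beta$ or $\alpha+2(\beta-1)\gamma>1$.*
2. *Let $\beta\ge2$ be arbitrary. The algorithm converges on every $F\in\mathcal H^\beta$ for all power gains if and only if $d\le\beta$.*

For necessity in the second part, take $\alpha=3/4$ and $\gamma$ small.

*Remark 1.* Let $d\ge k+2$ and $\alpha+2k\gamma<1$, and apply Theorem 2 with $\beta$ slightly larger than $k+1$. The objective is then $C^{k+1}$ with compact support, and the iterates are bounded almost surely. So the hypotheses of [1, Theorem 3] hold and its conclusion fails. Condition 1 or 2 of Theorem 1 restores convergence to the stationary set. The experiments in [1] use $\alpha=1$ and satisfy condition 1. Our example does not conflict with bounds for a randomly selected iterate, or with theorems such as that of [3] which assume recurrent visits to the basin of a stable equilibrium.

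*Remark 2.* The customary SPSA exponents $\alpha=0.602$ and $\gamma=0.101$ of [15] lie very close to the threshold. They give convergence on $\mathcal H^3$ in every dimension, but allow cycling on $\mathcal H^{2.97}$ in dimension three.

## IV. Construction of the Objective

Fix an estimator and $2\le\beta<d$ as in Theorem 2. Note that $d\ge3$. We shall choose a profile $\Phi$, a tolerance $\eta$, an integer $m$ and a multiplier $M$, in that order. Until Section V-E, constants $c$, $C$ and $O(\cdot)$ do not depend on $\eta$, $m$ or $M$, while $C_m$ may depend on $m$.

### A. A steering profile

Let $Y$ be the support of $\mu$ in the discrete case. In the cubical case let $Y=\{t_l\Delta:\ t_l\ne0,\ \Delta\in\{\pm1\}^d\}$. Call a direction *exceptional* if it is parallel to the difference of two distinct points of $Y\cup\{0\}$.

There are finitely many exceptional directions and $d\ge3$. Hence, for a generic orthonormal basis $e_1,\dots,e_d$, no plane $\operatorname{span}(e_1,e_i)$ contains one. Fix such a basis, write $x_1=x\cdot e_1$, and let $\mathcal T$ be the compact set of unit vectors in these planes. Let $\Pi_T$ be the orthogonal projection onto $T^\perp$.

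**Lemma 4 (Steering lemma).** *There are $0<r_0<R_0$ and a smooth function $\Phi(T,w)$, vanishing unless $r_0<\|w\|<R_0$, such that uniformly in $T\in\mathcal T$, $v\perp T$ and $u\in\mathbb R$,*
$$\int\Phi\big(T,\,v+(1+u)\Pi_Ty\big)\,\mu(dy)=v+uT+O(\|v\|^2+u^2).\tag{3}$$

*Proof.* See Section V-B.

To interpret (3), take the objective $x\mapsto\Phi(T,\Pi_Tx)$ and $\delta=1+u$. This objective is constant in the direction $T$ and vanishes near the line $\mathbb RT$. Yet the mean update pulls the iterate towards the line, and moves it forward if $\delta<1$ and backward if $\delta>1$. A radial estimator cannot produce motion along $T$, since its mean is the gradient of a convolution of the objective. The Bernoulli mean is in general not a gradient, as is also noted in [14].

### B. A Whitney loop

Let $B$ be the closed unit ball, and set
$$h=\frac1{10dm},\qquad N=m^d,\qquad\rho=N^{-1/\beta},\qquad\kappa=\sqrt{h/\rho}.$$
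Because $\beta<d$, we have $\kappa\to\infty$ as $m\to\infty$. We take $m$ large throughout.

We first define a *generator* curve, using coordinates in the basis $(e_i)$. It arrives at the origin along the negative $e_1$-axis. It then sweeps the rows $[0,mh]\times\{y\}$ alternately rightwards and leftwards, while $y$ follows a Hamiltonian path from $0$ in the grid $h\{0,\dots,2m\}^{d-1}$. The number of rows is odd, so it finishes on the right. It returns to the axis by alternating steps $he_1$ with transverse steps of length $h$, and then continues along the axis.

This lattice path is self-avoiding, and each corner is parallel to a plane $\operatorname{span}(e_1,e_i)$. Round all corners by one smooth planar pattern, within distance $h/10$ of the vertex. The resulting curve agrees with the axis outside $\frac12B$. Choose $N$ edges in rightward rows, and let $o_1,\dots,o_N$ be their midpoints in the order visited. The balls $o_i+\rho B$ are disjoint, and the curve crosses each along a diameter in the direction $e_1$.

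Let $\Gamma_0$ be the rectangle with vertices $\pm8e_1$ and $\pm8e_1+4e_2$, smoothly rounded within distance one of its vertices. Orient it so that it crosses $B$ in the direction $e_1$. It then runs in the direction $-e_1$ along the *descent segment*
$$\Sigma=\{te_1+4e_2:\ |t|\le1\}.$$

The only ball of generation zero is $B$. To obtain $\Gamma_{j+1}$ from $\Gamma_j$, replace the diameter in each ball of generation $j$ by a translated copy of the generator's part in $B$, scaled by $\rho^j$. The copies of the balls $o_i+\rho B$ form generation $j+1$. Induction gives three properties.

- **(G1)** $\Gamma_j$ is a smooth simple closed curve with tangents in $\mathcal T$. Its length is at most $C_m(N\rho)^j=C_m\rho^{j(1-\beta)}$.
- **(G2)** For $j>i$, $\Gamma_j$ lies within distance $\rho^i$ of $\Gamma_i$. All the curves coincide outside $B$.
- **(G3)** For $j\ge1$, put $h_j=h\rho^{j-1}$. The unit-speed parametrization of $\Gamma_j$ has $i$th derivative $O(h_j^{1-i})$, and $\Gamma_j$ has a tubular neighborhood of radius $ch_j$.

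For (G3), observe that a ball of radius $h_j/5$ meets $\Gamma_j$ in part of a line, or in part of a single rounded corner of scale at least $h_j$.

Let $\chi$ be the smooth step from $0$ to $1$ whose derivative is proportional to $\exp(-1/(1-16t^2))$ for $|t|<1/4$ and is zero elsewhere. The next lemma is a form of Whitney's construction [8].

**Lemma 5.** *There is $W\in\mathcal H^\beta$, equal to $\chi(x_1)$ outside $B$, with the following property. For $x\in\Gamma_j\setminus\Sigma$, the oscillation of $W$ on the ball of radius $t$ about $x$ is at most $C_m(t+\rho^j)^\beta$.*

*Proof.* See Section V-C.

### C. The track and the objective

Let $z(s)$, $s\ge0$, run at unit speed once round $\Gamma_1$, then once round $\Gamma_2$, and so on. Each lap starts at $-2e_1$. Write $T(s)=z'(s)$.

We give this track a smooth nonincreasing width $\ell(s)$, which changes only on the segment $J=\{te_1:-5\le t\le-3\}$. On lap $j$ the width is $\kappa\rho^j$ before $J$, is $\kappa\rho^{j+\chi(t+4)}$ at $te_1\in J$, and is $\kappa\rho^{j+1}$ after $J$. Using $\log(1/\rho)\le C/h$ and (G1), we have on lap $j$
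$$\ell\le h_j/\kappa,\qquad|\ell'|\le C/\kappa,\qquad|\ell'|\le C_m\ell,\qquad\rho^j\le C_m\ell,\qquad s\le C_m\ell(s)^{1-\beta}.\tag{4}$$

Call a parameter $s\ge\frac12$ *active at $x$* if $x-z(s)\perp T(s)$ and $r_0\ell(s)\le\|x-z(s)\|\le R_0\ell(s)$. Define
$$P(x)=\sum_{s\text{ active at }x}\chi(s-1)\,\ell(s)^\beta\,\Phi\Big(T(s),\frac{x-z(s)}{\ell(s)}\Big).\tag{5}$$
The objective $F$ is $W+MP$, multiplied by a smooth compactly supported cutoff that equals one on $20B$. Finally, let $\sigma(s)=\chi'(z(s)\cdot e_1)$ when $z(s)\in\Sigma$, and $\sigma(s)=0$ otherwise.

**Lemma 6 (Drift lemma).** *One can choose $\eta\in(0,\frac14)$ and then $m$ so that the following holds for all large $M$. We have $F\in\mathcal H^\beta$, and on $\Sigma$ we have $F=\chi(x_1)$ and $\nabla F=\chi'(x_1)e_1$. Moreover, let $s\ge2$, and write $\ell,T,\sigma$ for the values at $s$. If $v\perp T$, $\|v\|\le\eta$, $|u|\le\eta$ and $\delta=(1+u)\ell$, then*
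$$-\mathcal D_\delta F(z(s)+\ell v)=-M\ell^{\beta-1}(v+uT+\varepsilon_1)+\sigma\,(T+\varepsilon_2),\tag{6}$$
*where $\|\varepsilon_1\|\le\eta/10$ and $\|\varepsilon_2\|\le C\ell^{3/2}$.*

*Proof.* See Section V-D.

## V. Convergence Proofs

### A. Proof of Theorem 1

Write (1) as
$$\theta(n+1)=\theta(n)-a(n)\big(\nabla F(\theta(n))+\varepsilon_n+\zeta_n\big),$$
where $\varepsilon_n=\mathcal D_{\delta(n)}F(\theta(n))-\nabla F(\theta(n))$ and $\zeta_n$ is a martingale difference. Taylor's theorem and the order condition give $\|\varepsilon_n\|\le C\delta(n)^r$. Since $F$ is bounded, the estimator has conditional second moment at most $C/\delta(n)^2$. By (A3), $\sum a(n)\zeta_n$ converges almost surely.

We use three published results.

- Under these conditions, the limit set $\Lambda$ of a bounded run is compact, invariant and internally chain transitive for $\dot\theta=-\nabla F(\theta)$ [6, Proposition 4.1 and Theorem 5.7].
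- If the set of critical values of $F$ has empty interior, then such a set consists of critical points and $F$ is constant on it [6, Proposition 6.4].
- The critical values of a $C^{d-1,1}$ function on $\mathbb R^d$ have Lebesgue measure zero [12].

Together they prove convergence under condition 2. Under the other two conditions it is enough to show that $F(\theta(n))$ converges. Indeed, $F$ is then constant on the invariant set $\Lambda$, which forces $\nabla F=0$ there.

Under condition 1, the descent inequality and $-g\cdot(g+\varepsilon)\le\|\varepsilon\|^2/4$ give
$$\mathbb E[F(\theta(n+1))\mid\mathcal F_n]\le F(\theta(n))+Ca(n)\delta(n)^{2r}+Ca(n)^2/\delta(n)^2 .$$
The added terms are summable, so the supermartingale convergence theorem applies.

Under condition 3, let $S$ and $Z$ be uniform on the unit sphere and the unit ball, independently of $U$. The divergence theorem gives the well-known identity $\mathbb E[S\,F(x+tS)]=(t/d)\,\mathbb E\nabla F(x+tZ)$; see [13]. Hence $\mathcal D_\delta F=\nabla F_\delta$, where
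$$F_\delta(x)=\sum_lc_lt_l\,\frac{\mathbb E\big[\|U\|^2F(x+t_l\delta\|U\|Z)\big]}{\mathbb E\|U\|^2}.$$
These functions are uniformly bounded and have uniformly Lipschitz gradients. Also $F_0=F$ and $|F_\delta-F_{\delta'}|\le C|\delta-\delta'|$. Therefore
$$\mathbb E[F_{\delta(n+1)}(\theta(n+1))\mid\mathcal F_n]\le F_{\delta(n)}(\theta(n))+C\frac{a(n)^2}{\delta(n)^2}+C\big(\delta(n)-\delta(n+1)\big).$$
So $F_{\delta(n)}(\theta(n))$ converges, and hence so does $F(\theta(n))$. ∎

### B. Proof of Lemma 4

Fix $T\in\mathcal T$. For $\phi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, put
$$H_\phi(v,u)=\int\phi\big(v+(1+u)\Pi_Ty\big)\,\mu(dy),\qquad v\in T^\perp.$$
We claim that the linear map sending $\phi$ to $(H_\phi,\partial_vH_\phi,\partial_uH_\phi)(0,0)$ is onto.

Suppose not. Then there are $b,b'\in\mathbb R^d$ and a linear map $A:\mathbb R^d\to T^\perp$, not all zero, such that for every such $\phi$,
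$$\int\Big[\phi(\Pi_Ty)\,b+A^{\mathsf T}\nabla\phi(\Pi_Ty)+\big(\Pi_Ty\cdot\nabla\phi(\Pi_Ty)\big)b'\Big]\cdot\mu(dy)=0.$$
The left side thus defines a distribution on $T^\perp$ supported at the origin. Its Laplace transform
$$\int e^{\omega\cdot y}\big[b+A^{\mathsf T}\omega+(\omega\cdot y)b'\big]\cdot\mu(dy),\qquad\omega\in T^\perp,\tag{7}$$
is therefore a polynomial. Since $T$ is not exceptional, the exponentials $e^{\omega\cdot y}$ with $y\in Y\cup\{0\}$ are distinct on $T^\perp$. They are hence linearly independent over the rational functions.

In the discrete case, the coefficient of $e^{\omega\cdot y}$ in (7) must vanish for each $y\in Y$. With $\nu=\mu(\{y\})$, its part of highest degree gives
$$\omega\cdot A\nu+(\omega\cdot y)(b'\cdot\nu)=0\qquad\text{for all }\omega\in T^\perp.\tag{8}$$

In the cubical case, use the symmetry of $U$ to merge the nodes $t$ and $-t$. Differentiating $\prod_i\sinh(\omega_i)/\omega_i$ gives, in the standard coordinates,
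$$\int e^{\omega\cdot y}\mu(dy)=\sum_{t>0}\tilde c_t\sum_{\Delta\in\{\pm1\}^d}e^{t\omega\cdot\Delta}\Big(\prod_i\frac{\Delta_i}{2t\omega_i}\Big)\Big(\Delta-\Big(\frac1{t\omega_i}\Big)_{i\le d}\Big),$$
with some $\tilde c_t\ne0$. No $\omega_i$ vanishes identically on $T^\perp$, since the standard axes are exceptional. The factor $\omega\cdot y$ in (7) acts on this expression as $\omega\cdot\nabla_\omega$, which preserves the degree of each homogeneous rational factor. So the part of highest degree in the coefficient of $e^{t\omega\cdot\Delta}$ again gives (8), now with $y=t\Delta$ and $\nu=\Delta$.

In both cases (8) also holds for $(-y,-\nu)$. Adding and subtracting gives $b'\cdot\nu=0$ and $A\nu=0$, since $\Pi_Ty\ne0$. The vectors $\nu$ span $\mathbb R^d$, so $b'=0$ and $A=0$. The highest-degree part of what remains gives $b\cdot\nu=0$, so $b=0$. This contradiction proves the claim.

The map is already onto on some finite-dimensional space of functions $\phi$, and it stays onto on that space for nearby $T$. Locally we can therefore choose $\phi$ smoothly in $T$ so that the first-order expansion of $H_\phi$ is $v+uT$. This requirement is affine in $\phi$, so a finite partition of unity over $\mathcal T$ combines the local choices into $\Phi$. Taylor's theorem gives (3). ∎

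### C. Proof of Lemma 5

We use an elementary summation fact. Suppose that smooth functions $f_j$ satisfy $\|D^if_j\|_\infty\le K_i\rho^{j(\beta-i)}$ for all $i$ and $j$. If $\beta$ is not an integer, then $\sum f_j\in\mathcal H^\beta$, as one sees by splitting the sum where $\rho^j\approx\|x-y\|$. If $\beta$ is an integer, the same conclusion holds provided that the partial sums have uniformly bounded derivatives of order $\beta$.

Let $W_0(x)=\chi(x_1)$. Choose a smooth function $W_1$ with three properties:

- it equals $W_0$ near the complement of the interior of $B$;
- it equals $\big(i-1+W_0((x-o_i)/\rho)\big)/N$ near the ball $o_i+\rho B$;
- it takes the constant values $0,1/N,\dots,1$ near the successive arcs of the generator that lie in $B$ outside these balls.

These prescriptions agree near the points where the sets meet, so a partition of unity produces $W_1$. Put $\psi=W_1-W_0$ and
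$$W(x)=W_0(x)+\sum_{j\ge0}N^{-j}\sum_o\psi\big((x-o)/\rho^j\big),$$
where $o$ runs over the centers of the balls of generation $j$. Let $W_j$ be the partial sum that includes the generations below $j$.

By induction, $W_j$ equals a constant plus $N^{-j}W_0((x-o)/\rho^j)$ near each ball of generation $j$. On a ball of generation $i<j$, outside the balls of the next generation, it equals a constant plus $N^{-i}W_1((x-o)/\rho^i)$. Since $N^{-1}=\rho^\beta$, the summation fact gives $W\in\mathcal H^\beta$.

The same induction shows that $W$ is constant near each point of $\Gamma_j\setminus\Sigma$ that is not interior to a ball of generation $j$. Every $x\in\Gamma_j\setminus\Sigma$ is within $\rho^j$ of such a point $x'$. Taylor's theorem gives $|W(y)-W(x')|\le C_m\|y-x'\|^\beta$, and the lemma follows. ∎

### D. Proof of Lemma 6

*Step 1: different laps do not interfere.* Let $R=R_0+1+2\max\{\|y\|:y\in\operatorname{supp}\mu\}$. Let $s\ge\frac12$ belong to lap $j$, write $\ell=\ell(s)$ and $T=T(s)$, and let $x=z(s)+\ell y$ with $\|y\|\le R$. By (G3) and (4), the point of $\Gamma_j$ nearest to $x$ is $z(s')$, where $|s'-s|\le C\ell$ and
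$$T(s')=T+O(\kappa^{-1}),\qquad\frac{\ell(s')}{\ell}=1+O(\kappa^{-1}),\qquad\frac{x-z(s')}{\ell}=\Pi_Ty+O(\kappa^{-1}).\tag{9}$$
We claim that for large $m$, every parameter $s''\ne s'$ active at $x$ satisfies
$$\ell(s'')\le2\rho\ell.\tag{10}$$

Suppose first that $\|z(s)\|\le3/2$. Then $\|z(s'')\|<2$, so $\ell=\kappa\rho^j$ and $\ell(s'')=\kappa\rho^i$, where $i$ is the lap of $s''$. The case $i=j$ is excluded by (G3). If $i<j$, then (G2) gives
$$\operatorname{dist}(x,\Gamma_i)\le R\kappa\rho^{i+1}+\rho^i<r_0\kappa\rho^i .$$
But activity and (G3) give $\operatorname{dist}(x,\Gamma_i)=\|x-z(s'')\|\ge r_0\kappa\rho^i$. Hence $i>j$, and (10) holds.

Suppose next that $\|z(s)\|>3/2$. Then $z(s')$ and $z(s'')$ both equal the point of $\Gamma_0$ nearest to $x$. The widths at successive visits to this point have ratio $\rho$. An earlier visit would have $r_0\ell(s'')\ge r_0\ell/(2\rho)>R\ell$, and so would not be active. A later visit satisfies (10).

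*Step 2: smoothness.* At most one parameter is active at any point. Indeed, if $s''<s$ were both active, then $s'=s$ and (10) would contradict the monotonicity of $\ell$.

Let $L_j$ be the parameter at which lap $j$ ends. Let $P_j$ be (5) with the extra factor $\chi(L_j-s)$. It is smooth, and by (G3) its $i$th derivatives are bounded by a constant (depending on $m$ and $i$) times $\ell(s)^{\beta-i}$, where $s$ is the unique active parameter. The summation fact, applied to $P_j-P_{j-1}$, gives $P\in\mathcal H^\beta$. Hence $F\in\mathcal H^\beta$.

Near $\Sigma$ we have $|P(x)|\le C\operatorname{dist}(x,\Gamma_0)^\beta$. Thus $P$ and $\nabla P$ vanish on $\Sigma$, which gives the stated values of $F$ and $\nabla F$ there.

*Step 3: the mean operator on $P$.* For $s\ge2$ and $\|y\|\le R$, (9) and (10) give
$$P(z(s)+\ell y)=\ell^\beta\big[\Phi(T,\Pi_Ty)+O(\kappa^{-1}+\rho^\beta)\big].$$
Now take $x=z(s)+\ell v$ and $\delta=(1+u)\ell$. By Lemma 4,
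$$\mathcal D_\delta P(x)=\ell^{\beta-1}\big[v+uT+O(\eta^2)+O(\kappa^{-1}+\rho^\beta)\big].$$
Choose $\eta$, and then $m$, so that the error in the bracket has norm at most $\eta/20$.

*Step 4: the mean operator on $W$.* If $z(s)\notin\Sigma$, then Lemma 5, (4) and $\mu(\mathbb R^d)=0$ give $\|\mathcal D_\delta W(x)\|\le C_m\ell^{\beta-1}$.

If $z(s)\in\Sigma$, then $T=-e_1$, $\sigma=\chi'(x_1)$, and $W=W_0$ at all measured points. The second moments of $\mu$ vanish, so Taylor's theorem gives
$$\|\mathcal D_\delta W(x)-\sigma e_1\|\le C\delta^2\sum_{i=3}^{\lceil\beta\rceil+1}|\chi^{(i)}(x_1)|+C\delta^\beta .$$
On $(-\frac14,\frac14)$, each $\chi^{(i)}$ is $\chi'$ times a rational function with poles only at the endpoints. Hence $|\chi^{(i)}|\le C(\chi')^{1-1/(2\beta)}$. Treating the cases $\sigma\ge\delta^\beta$ and $\sigma<\delta^\beta$ separately, we find
$$\delta^2\sigma^{1-1/(2\beta)}\le\delta^{3/2}\sigma+\delta^\beta .$$

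So for every $s\ge2$, the vector $-\mathcal D_\delta W(x)$ equals $\sigma(T+O(\ell^{3/2}))$ up to an error of norm at most $C_m\ell^{\beta-1}$. Any $M\ge20C_m/\eta$ now gives (6). ∎

### E. Proof of Theorem 2

Take $F$ from Lemma 6 and $\bar\theta=4e_2$. Then $\nabla F(\bar\theta)\ne0$ and $F(\Sigma)=[0,1]$. So $\mathcal E$ occurs whenever all points of $\Sigma$ are limit points.

*Step 1: boundedness.* The drifts $\mathcal D_{\delta(n)}F$ are uniformly bounded and vanish outside a fixed ball. Outside this ball the iterate moves only by the increments of $\sum a(n)\zeta_n$, and this series converges almost surely. This proves part 1.

*Step 2: two moving barriers.* For small $t>0$, let $S(t)=\min\{s:\ell(s)\le t\}$. This function is nonincreasing. It satisfies $\ell(S(t))=t$ and $z(S(t))\in J$, and (4) gives $S(t)\le C_mt^{1-\beta}$. With $k_-=1/(1-\eta/3)$ and $k_+=1/(1-\eta/2)$, define
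$$s_n^+=S\Big(\frac{\delta(n)}{1+\eta/2}\Big),\qquad s_n^-=\frac1{\log(k_+/k_-)}\int_{k_-\delta(n)}^{k_+\delta(n)}S(t)\,\frac{dt}t .$$
Both sequences are nondecreasing, and $s_n^-\le s_n^+$.

The mismatch $\delta(n)/\ell(s)-1$ is nondecreasing in $s$. It equals $\eta/2$ at $s_n^+$, and lies in $[-\eta/2,-\eta/3]$ at $s_n^-$. Since $|\ell'|\le C_m\ell$, there is a fixed $c_0\in(0,1)$ such that the mismatch lies in $[-\eta,\eta]$ throughout $[s_n^--c_0,\,s_n^++c_0]$.

Since $\log(\delta(n)/\delta(n+1))\le\gamma/n$, for large $n$ we have
$$s_{n+1}^--s_n^-\le C'\,\frac{\delta(n)^{1-\beta}}n\le C_*\,a(n)\delta(n)^{\beta-1}.\tag{11}$$
The last inequality is condition (2). The constants $C'$ and $C_*$ do not depend on $M$, and we enlarge $M$ so that $M\eta\ge20C_*$. From here on, constants may depend on all the choices made so far.

*Step 3: size of the steps.* By (A3) and (2), $2\alpha-2\gamma>1\ge\alpha+2(\beta-1)\gamma$. Thus $\alpha>2\beta\gamma\ge(\beta+2)\gamma$. Put
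$$\epsilon=\frac{\alpha-(\beta+2)\gamma}4>0,\qquad b_n=\frac{a(n)n^\epsilon}{\delta(n)^2},\qquad\lambda_n=a(n)\delta(n)^{\beta-2}.$$
Then
$$b_n^2=O(n^{-2\epsilon}\lambda_n),\qquad n^\epsilon b_n\to0.\tag{12}$$

For $n\ge n_0$, replace $\xi_l(n)$ by $\xi_l(n)\mathbf 1\{|\xi_l(n)|\le n^\epsilon\}$. As the noise has all moments, the probability that this changes the run tends to zero as $n_0\to\infty$. The conditional mean of the update is unchanged, because the noise is independent of the perturbations and $\mathbb E\sum_lV_l=0$. We work with the truncated run, for which
$$\|\theta(n+1)-\theta(n)\|\le C\delta(n)b_n .$$

*Step 4: drift at the barriers.* Write $\theta(n)=z(s_n)+\ell(s_n)v_n$ with $v_n\perp T(s_n)$. Here $s_{n+1}$ is obtained from the tubular coordinates near $s_n$. Let $u_n=\delta(n)/\ell(s_n)-1$, and let $g(x)=\exp((x_1+9)/30)$, which lies in $[1,2]$ near the track. Define
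$$X_n^1=\frac{g(\theta(n))\|v_n\|^2}{\eta^2},\qquad X_n^2=\frac{s_n-s_n^+}{c_0},\qquad X_n^3=\frac{s_n^--s_n}{c_0}.$$
Start in a small neighborhood of $z(s_{n_0}^+)$, with $s_{n_0}$ near $s_{n_0}^+$, so that all three quantities are below $\frac12$. Let $\tau$ be the first time that one of them exceeds $1$.

For $n<\tau$ we have $\|v_n\|\le\eta$ and $|u_n|\le\eta$. So (6) applies, and $\ell=\ell(s_n)\asymp\delta(n)$. The next step has length $o(\ell)$, so $s_{n+1}$ and $v_{n+1}$ are well defined. Denote the right side of (6) by $G$.

Regard $s$ and $X^1$ as functions of position. The gradient $\nabla s=T/(1-\ell v\cdot T')$ is $T$ times a number in $[\frac12,2]$, and
$$\nabla X^1=\frac{2g\,v}{\eta^2\ell}+X^1\Big(\frac{e_1}{30}-\frac{2\ell'}{\ell}\nabla s\Big).$$
The Hessians of $s$ and $X^1$ are $O(\ell^{-1})$ and $O(\ell^{-2})$ respectively. For large $n_0$ and $n_0\le n<\tau$, we obtain three estimates.

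- **If $X_n^1\ge\frac12$,** then $\|v\|\ge\eta/2$, so $v\cdot(v+uT+\varepsilon_1)\ge\eta^2/5$. The first term of $G$ contributes at most $-c\ell^{\beta-2}+O(\ell^{\beta-1})$ to $\nabla X^1\cdot G$. The second term is present only on $\Sigma$, where $T=-e_1$ and $\ell'=0$. It contributes $\sigma(-X^1/30+O(\ell^{1/2}))\le0$. Hence $\nabla X^1\cdot G\le-c\,\delta(n)^{\beta-2}$.
- **If $X_n^2\ge\frac12$,** then $u\ge\eta/2$. Also $z(s_n)$ is within distance one of $J$, so $\sigma=0$. Hence $\nabla s\cdot G\le-M\eta\ell^{\beta-1}/5$.
- **If $X_n^3\ge\frac12$,** then $u\le-\eta/3$, so $\ell\ge\delta(n)$. The second term of $G$ contributes a nonnegative amount to $\nabla s\cdot G$. Hence $\nabla s\cdot G\ge M\eta\ell^{\beta-1}/10\ge2C_*\delta(n)^{\beta-1}$.

Put $w_n=1$ for $i=1$, and $w_n=\delta(n)$ for $i=2,3$. The second-order Taylor terms in the increments of $X^i$ are $O(w_nb_n^2)$, which is $o(w_n\lambda_n)$ by (12). Using (11) and the monotonicity of $s_n^+$, we conclude that for $n<\tau$,
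$$X_{n+1}^i\le X_n^i+Z_n^i,\qquad|Z_n^i|\le Cw_nb_n,$$
where the variables $Z_n^i$ satisfy
$$\mathbb E[Z_n^i\mid\mathcal F_n]\le-cw_n\lambda_n\qquad\text{whenever }X_n^i\ge\tfrac12 .$$

*Step 5: the barriers hold forever.* Let $n_0<p\le n<\tau$, and suppose that $X_n^i\ge\frac12$. By (12) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\big[e^{p^\epsilon Z_n^i}\mid\mathcal F_n\big]\le1+p^\epsilon w_n\big(-c\lambda_n+Cn^\epsilon b_n^2\big)\le1 .$$
So the process $\exp(p^\epsilon X_n^i)$, $n\ge p$, is a supermartingale when stopped at $\tau$ or when $X^i$ first falls below $\frac12$.

If $X_\tau^i>1$, let $p-1$ be the last time before $\tau$ at which $X^i<\frac12$. Then $X_p^i\le\frac34$, and from time $p$ the process exceeds $1$ without first falling below $\frac12$. For each fixed $p$, the maximal inequality bounds the probability of this event by $e^{-p^\epsilon/4}$. Therefore
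$$\mathbb P(\tau<\infty)\le3\sum_{p>n_0}e^{-p^\epsilon/4}\longrightarrow0\qquad(n_0\to\infty).$$

On $\{\tau=\infty\}$ we have $\ell(s_n)\le2\delta(n)\to0$, so $s_n\to\infty$. Moreover, $s_{n+1}-s_n\to0$ and $\theta(n)-z(s_n)\to0$. Every lap contains $\Sigma$, so every point of $\Sigma$ is a limit point. This proves part 2.

*Step 6: arbitrary initial points.* Let the noise be Gaussian with positive variance, and return to the untruncated run. The measured values then have full support, and the update is continuous. So if $x$ is in the support of $\theta(n)$, the support of $\theta(n+1)$ contains $x+\mathbb R\nu$ for every $\nu$ in the support of some $V_l$. These vectors span $\mathbb R^d$, so after $d$ steps the iterate has full support. The open set of part 2 is therefore hit at time $n_0$ with positive probability, and the Markov property gives part 3. ∎

## VI. Conclusions

On objectives with a bounded $(k+1)$th derivative and with power gains, GSPSA, B-GSPSA and cubical GRDSA of order $k$ are guaranteed to converge exactly when $d\le k+1$ or $\alpha+2k\gamma>1$. GSF and spherical GRDSA need neither condition. All of these estimators obey bias and variance bounds of the same order, so such bounds alone do not decide convergence.

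The objectives constructed here are worst-case examples, and we make no claim that cycling is common in practice. Three cases remain open:

- For gains that are not powers of $n$, we do not know whether $\sum a(n)\delta(n)^{2k}=\infty$ always permits cycling when $d\ge k+2$.
- For $k+1<\beta<d$, our sufficient and necessary conditions on the gains do not meet.
- Theorem 2 does not cover one-sided estimators with asymmetric discrete perturbations.
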